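\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ba}{\bm{a}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{PowerNets Suffice: An Inverse Theorem for High-Accuracy Approximation of Analytic Functions by Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Networks of rectified power units (RePU) represent polynomials exactly, so every polynomial approximation gives a neural network approximation, called a PowerNet. In this paper we prove a converse, which holds for each individual analytic function in any dimension. Suppose that a network with $L$ hidden layers has error $\veps$ on a part of the cube. It may use any of the usual activation functions, exponentially large weights, and even unlimited lookup tables. Then a PowerNet of comparable size has error $e^{-ck}$ on a complex neighbourhood of the whole cube, where $k$ equals $\log(1/\veps)/L$ up to a logarithmic factor. As a consequence, all networks of size $\poly(d,\log(1/\veps))$ and depth $\poly(d)\log^\theta(1/\veps)$, $\theta<1$, can be replaced at polynomial cost by PowerNets with $(1+\eta)\log_s\log(1/\veps)+\mathcal O(1)$ layers. Here $s\ge2$ is the power of the units, $\eta>0$ is arbitrary, and the depth is independent of the dimension $d$. In this range of depths, all usual activations that are not piecewise linear reach spectral accuracy without the curse of dimensionality on exactly the same analytic functions. The leading term of the new depth is optimal. For networks with lookup tables, the error bound and the condition $\theta<1$ are optimal as well.
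\end{abstract}
\end{frontmatter}

\section{Introduction}

Deep neural networks (DNNs) are now widely used in scientific computing, especially for functions of many variables. When such a function is analytic and high accuracy is needed, the classical tool is a spectral method. It is therefore natural to ask what a network can achieve in this situation that the evaluation of a well-chosen polynomial cannot.

The approximation theory of networks began with density theorems \cite{cybenko} and with rates for shallow networks with smooth activations \cite{mhaskar}. Yarotsky \cite{yarotsky} showed that deep networks of rectified linear units (ReLU) multiply two numbers to accuracy $\veps$ with $\mathcal O(\log(1/\veps))$ nodes. This led to exponential convergence for analytic functions \cite{ewang,osz}, recently with adjustable width and depth \cite{lai}, and to general results on the emulation of numerical algorithms \cite{kratsios}. These are direct theorems: a classical approximation is given, and a network imitates it. Less is known in the other direction. The inverse theorems of Gribonval et al.\ \cite{gribonval} deduce Besov smoothness from approximation by networks of bounded depth. They do not address which high-dimensional analytic functions have small networks.

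The imitation is exact for the rectified power units (RePU)
\begin{equation}
 \sigma_s(x)=\max\{0,x\}^s,\qquad s\ge2 .
\end{equation}
Li, Tang and Yu \cite{lty1,powernet} constructed $\sigma_s$ networks, named PowerNets in \cite{powernet}, that represent a polynomial of degree $k$ in $d$ variables with $d\lceil\log_sk\rceil+1$ hidden layers and $\mathcal O(\binom{k+d}{d})$ nodes. He, Mao and Xu \cite{hmx} gave another construction, with fewer layers and with bounds on the weights. Hence RePU networks are at least as good as spectral methods. The optimality established in \cite{powernet} concerns the worst function in a Sobolev ball, under the continuity assumption of \cite{dhm}. In high dimension the worst function is out of reach of every method. What matters there is whether a particular function can have a small accurate network without having a small PowerNet.

In this paper we show that this cannot happen unless the depth is nearly proportional to the number of correct digits. Write $\veps=e^{-n}$. Suppose that a network with $L$ hidden layers and $N$ nodes approximates a bounded analytic function $f$ within $\veps$ on a subset of $[-1,1]^d$. Theorem~\ref{thm:inverse} gives a polynomial $P$ of degree at most $k$ with
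\begin{equation}\label{eq:intro}
 |f-P|\le Ce^{-ck},\qquad k\asymp\frac{n}{L\log\Lambda},
\end{equation}
on a complex neighbourhood of the cube. Here $\Lambda$ is polynomial in $d$, $N$, $n$, the number of digits used inside the network, and the inverse measure of the subset. The polynomial is represented exactly by a PowerNet with $L$ hidden layers and at most $4k^3N$ nodes. For each fixed power $s$, it is also represented by a PowerNet with $(1+\eta)\log_sk+\mathcal O(1)$ hidden layers and $(dNk)^{\mathcal O(1)}$ nodes. Theorem~\ref{thm:equiv} deduces that, for networks of size $\poly(d,n)$, every depth up to $\poly(d)\,n^\theta$ with $\theta<1$ collapses to $(1+\eta)\log_sn+\mathcal O(1)$, and that no usual activation is stronger than $\sigma_2$. This contrasts with the depth separations known for non-analytic targets \cite{telgarsky,safran}.

The closest earlier results concern the case $\veps=0$. A program that computes a function exactly can be stripped of its branches by following a generic input \cite{bcs}. Its Taylor coefficients can then be computed by Strassen's method \cite{strassen}, and the depth can be reduced by the method of Valiant, Skyum, Berkowitz and Rackoff \cite{vsbr}, as refined in \cite{av,tavenas}. We use these algebraic ideas in Subsection~\ref{sec:realize} and in the appendix. Rolnick and Tegmark \cite{rolnick} compared Taylor coefficients of networks and polynomial targets when the size stays fixed as $\veps\to0$. The new difficulty is that $\veps$ is positive while size, depth and weights grow with $n$, so a small error need not control any derivative. Counting polynomial pieces along lines, as in \cite{telgarsky,yarotsky}, loses a factor $\exp(\mathcal O(L^2))$ for RePUs and does not apply to $\tanh$. We prove instead that along most lines the error stays of order $\veps$ on a complex disc of radius $\Lambda^{-\mathcal O(L)}$. The proof alternates truncation and subdivision, in the spirit of Yomdin's work on iterated maps \cite{yomdin}.

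Our results give no information on networks of depth $n$ or more, and in particular on the exponentially convergent ReLU networks mentioned above. Such networks can read all digits of their input. Our proof also applies to networks with unlimited lookup tables, and for them we show that \eqref{eq:intro} is sharp and that the collapse fails at $\theta=1$. For ordinary networks the case $\theta\ge1$ remains open. It is an analogue of the question of Koiran and Perifel \cite{kp}, whether a polynomial that is easy to evaluate digit by digit must have small arithmetic circuits.

Section 2 contains the proof of the inverse theorem. In Section 3 we apply it to high-dimensional functions and discuss optimality. Section 4 is a brief summary.

\section{Converting general neural networks into PowerNets}

We begin with notation. Let $I=[-1,1]$, let $\mu$ be the uniform probability measure on $I^d$, and let $\log$ be the natural logarithm. If $g$ is real analytic near a given point $\ba$, we write
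\[
 g(\ba+\by)=\sum_{j\ge0}g_j(\by),
\]
with $g_j$ homogeneous of degree $j$, and call the $g_j$ the components of $g$ at $\ba$.

\begin{definition}\label{def:net}
A network $\Phi$ with $L\ge1$ hidden layers maps $\bx_0=\bx\in\bbR^d$ to $R(\bx)$ by
\begin{equation}
 \bm u_l=A_l\bx_{l-1}+\bm b_l,\qquad
 \bx_l=\big(\phi_\nu(u_\nu)\big)_{\nu\text{ in layer }l}\quad(1\le l\le L),\qquad
 R(\bx)=A_{L+1}\bx_L+\bm b_{L+1}.
\end{equation}
Each node $\nu$ has a pre-activation $u_\nu$, which is an entry of $\bm u_l$, and a Borel activation function $\phi_\nu:\bbR\to\bbR$. Layer $l$ has $N_l$ nodes, and $N=N_1+\dots+N_L$. Biases are counted among the weights.

In an \emph{ordinary} network the weights are constants. In a \emph{gated} network, $(A_l,\bm b_l)$ may be an arbitrary function of the signs of the pre-activations in layers $1,\dots,l-1$. Networks are ordinary unless we say otherwise.

If for every $l$ the activations in layer $l$ are polynomials of degree at most $s_l\ge1$ on each of the two open half-lines, the \emph{degree} of $\Phi$ is $D=s_1\cdots s_L$. Otherwise $D=\infty$.
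\end{definition}

The number of alternative weights stored in a gated network is not counted. Such networks model lookup tables, mixtures of experts and domain decomposition.

\begin{definition}\label{def:regular}
Let $B\ge1$. A point $\bx\in I^d$ is \emph{$B$-regular} for $\Phi$ if the following conditions hold.
\begin{itemize}
\item[(R1)] Every row of every matrix $(A_l,\bm b_l)$ used at $\bx$ has $\ell^1$ norm at most $e^B$.
\item[(R2)] Every pre-activation $u=u_\nu(\bx)$ satisfies $|u|\ge e^{-B}$.
\item[(R3)] For each such $u$, the restriction of $\phi_\nu$ to the interval $|t-u|<|u|/2$ extends holomorphically to the disc $|z-u|<|u|/2$, with modulus at most $e^B$.
\end{itemize}
\end{definition}

One may think of $B$ as the number of digits used in the computation. For the usual continuous activations, (R2) can always be arranged; see Lemma~\ref{lem:perturb}. Definition~\ref{def:regular} also allows step functions, $1/u$, $|u|^{1/2}$, $\log|u|$ and $e^u$. By induction on the layers, $R$ and all $u_\nu$ are real analytic near a regular point, and the weights are constant there.

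\begin{definition}
A \emph{PowerNet of power $s$} is a $\sigma_s$ network whose nodes come in pairs $\sigma_s(u),\sigma_s(-u)$ that are used only in the combination $u^s=\sigma_s(u)+(-1)^s\sigma_s(-u)$.

For $0<\rho\le1$ let $\Omega_\rho=\{z\in\bbC:\dist(z,I)<\rho\}$. We denote by $\cA^d_\rho$ the set of holomorphic functions on $\Omega_\rho^d$ that are real at real points and bounded by $1$.
\end{definition}

Throughout this section $f\in\cA_\rho^d$, $\Phi$ is ordinary or gated, and $\veps=e^{-n}$ with real $n\ge1$. Our hypothesis is that there is a Borel set $E\subset I^d$ such that
\begin{equation}\label{eq:hyp}
 \mu(E)\ge\gamma>0,\qquad \text{all points of $E$ are $B$-regular},\qquad |R-f|\le\veps\ \text{ on }E .
\end{equation}
We put
\begin{equation}\label{eq:Lambda}
 \Lambda=\frac{dN\,(n+\min\{B,D\})}{\gamma}\ \ge2 .
\end{equation}

\subsection{Basic properties of deep networks along lines}

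The first lemma says that a function close to a polynomial has small relative variation on most small discs.

\begin{lemma}\label{lem:disc}
Let $g$ be holomorphic in $|t|<h$, and let $\delta>0$. Suppose that $|g-p|\le\delta/16$ on $|t|\le h/2$ for a polynomial $p$ of degree at most $m\ge1$. Let $0<r\le h/4$. Then, outside a set of length at most $32m^2r$, every $t\in[-h/4,h/4]$ with $|g(t)|\ge\delta$ satisfies
\begin{equation}
 |g(t+z)-g(t)|\le\tfrac14|g(t)|\qquad\text{for all complex }|z|<r .
\end{equation}
\end{lemma}

\begin{proof}
If $p=0$, no such $t$ exists. Otherwise discard the real points within distance $16mr$ of a root of $p$. They have total length at most $32m^2r$. For any other $t$, factorization of $p$ gives
\[
 \Big|\frac{p(t+z)}{p(t)}-1\Big|\le\Big(1+\frac1{16m}\Big)^m-1\le\frac1{15}.
\]
If $|g(t)|\ge\delta$, it follows that
$|g(t+z)-g(t)|\le\frac\delta8+\frac1{15}\big(|g(t)|+\frac\delta{16}\big)\le\frac14|g(t)|$.
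\end{proof}

We apply the lemma once in each layer, and once more to the error. The degree $m$ will be the same in all layers, so the radius shrinks by the same factor each time.

\begin{proposition}\label{prop:jet}
Assume \eqref{eq:hyp}. There is a point $\ba\in E$ at which the components of $R$ and $f$ satisfy
\begin{equation}\label{eq:jet}
 \sup_{I^d}|R_j-f_j|\le\veps\,\big(\rho^{-1}\Lambda^{C_1L}\big)^j\qquad\text{for all }j\ge0,
\end{equation}
where $C_1$ is an absolute constant.
\end{proposition}

\begin{proof}
1) Add a layer $L+1$ with a single node, whose pre-activation is
\[
 u_*=R-f-2\veps .
\]
On $E$ we have $\veps\le|u_*|\le3\veps$. Put $\delta_*=\veps$, and $\delta_\nu=e^{-B}$ for the hidden nodes. Then $|u_\nu|\ge\delta_\nu$ on $E$ for all nodes. Define
\[
 m=\big\lceil5(n+\min\{B,D\})\big\rceil+5,\qquad
 \lambda=\frac{\gamma}{512\,m^2(N+1)},\qquad
 h_l=\frac\rho d\,\lambda^l .
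\]
Let $G_0=E\times I^d$. For $1\le l\le L+1$, let $G_l$ be the set of $(\bx,\bv)\in G_{l-1}$ with the following property. For every node $\nu$ in layer $l$, the function $t\mapsto u_\nu(\bx+t\bv)$ extends holomorphically from $(-h_l,h_l)$ to the disc $|t|<h_l$, and on this disc
\begin{equation}\label{eq:good}
 |u_\nu(\bx+t\bv)-u_\nu(\bx)|\le\tfrac14|u_\nu(\bx)| .
\end{equation}

2) Let $0\le l\le L$ and $(\bx,\bv)\in G_l$, and let $\nu$ be a node in layer $l+1$. We claim that $g(t)=u_\nu(\bx+t\bv)$ satisfies the assumptions of Lemma~\ref{lem:disc} with $h=h_l$ and $\delta=\delta_\nu$.

By \eqref{eq:good}, all signs in layers $1,\dots,l$ are constant for real $|t|<h_l$. Hence the weights $(A_{l+1},\bm b_{l+1})$ are constant on this segment. By \eqref{eq:good} and (R3), the outputs of layer $l$ extend holomorphically to $|t|<h_l$, with modulus at most $e^B$. For $l=0$ this holds because $|x_i+tv_i|\le2$. Since $h_l\le\rho$, the function $f(\bx+t\bv)$ is holomorphic and bounded by $1$ on the same disc. By (R1), $g$ is therefore holomorphic there, with $|g|\le2e^{2B}$.

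If $B\le D$, let $p$ be the Taylor polynomial of $g$ of degree $m$. On $|t|\le h_l/2$, Cauchy's estimate gives $|g-p|\le2e^{2B}2^{-m}\le\delta_\nu/16$. If $D<B$, the hidden pre-activations under consideration, and $R$ when $l=L$, are polynomials in $t$ of degree at most $D\le m$. Then only $f$ has to be truncated, and the error is at most $2^{-m}\le\veps/16$. The claim follows.

In particular, for a pair in $G_l$, membership in $G_{l+1}$ is a condition on Taylor coefficients at $t=0$. These depend continuously on $(\bx,\bv)\in G_0$, so all the sets $G_l$ are Borel.

3) Fix $\bv\in I^d\setminus\{0\}$ and a line $t\mapsto\by+t\bv$. Divide the $t$-axis into intervals of length $h_l/4$. Consider an interval $J$ that contains a point $t_0$ with $(\by+t_0\bv,\bv)\in G_l$. Apply step 2 at this point, and then Lemma~\ref{lem:disc} with $r=h_{l+1}$, to each node in layer $l+1$. Since $|u_\nu|\ge\delta_\nu$ on $E$, the set of $t\in J$ with $(\by+t\bv,\bv)\in G_l\setminus G_{l+1}$ has length at most
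\[
 32m^2N_{l+1}h_{l+1}=128m^2N_{l+1}\lambda\,|J| ,
\]
where $N_{L+1}=1$. The other intervals contain no point of $G_l$. The segments belonging to the intervals considered lie in the cube $(1+\frac1{4d})I^d$, whose volume is less than twice that of $I^d$. Integrating over all lines parallel to $\bv$, we obtain
\[
 \mu\{\bx:(\bx,\bv)\in G_l\setminus G_{l+1}\}\le256m^2N_{l+1}\lambda .
\]
Summation over $l$ and integration over $\bv$ give
$(\mu\times\mu)(G_{L+1})\ge\mu(E)-\gamma/2\ge\mu(E)/2$.
So there is $\ba\in E$ for which $V=\{\bv:(\ba,\bv)\in G_{L+1}\}$ has $\mu(V)\ge1/2$.

4) For $\bv\in V$, inequality \eqref{eq:good} for $u_*$ shows that $(R-f)(\ba+t\bv)$ differs from its value at $t=0$ by less than $\veps$ on $|t|<h_{L+1}$. Cauchy's estimate gives
\[
 |R_j(\bv)-f_j(\bv)|\le\veps\,h_{L+1}^{-j},\qquad \bv\in V,\ j\ge1 .
\]
For $j=0$ this is part of \eqref{eq:hyp}. The inequality of Brudnyi and Ganzburg \cite{bg} states that every real polynomial $H$ of degree at most $j$ satisfies $\sup_{I^d}|H|\le(4d/\mu(V))^j\sup_V|H|$. Hence
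\[
 \sup_{I^d}|R_j-f_j|\le\veps\big(8d^2\rho^{-1}\lambda^{-L-1}\big)^j .
\]
Both $8d^2$ and $1/\lambda$ are bounded by fixed powers of $\Lambda$, which proves \eqref{eq:jet}.
\end{proof}

\begin{remark}
The extra node $u_*$ is needed. After $L$ layers we only know that the error is bounded by $e^{\mathcal O(B)}$ on a disc, and $B$ may be much larger than $n$. Interpolation between this bound and the bound $e^{-n}$ on the real axis would give nothing.
\end{remark}

\subsection{Exact realizations of Taylor components by PowerNets}\label{sec:realize}

The components $R_j$ may contain a very large number of monomials, but they inherit the structure of $\Phi$. To describe it, call homogeneous polynomials $g^1,\dots,g^S$ in $\by$ a \emph{quadratic system} of degree $k$ and height $H$ if they have assigned degrees $1\le e_i\le k$, the members of degree one are the variables $y_1,\dots,y_d$, and every other member satisfies
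\begin{equation}\label{eq:system}
 g^i=\sum_{a,b:\ e_a+e_b=e_i}c_{iab}\,g^ag^b,\qquad|c_{iab}|\le H .
\end{equation}
Here superscripts are indices.

\begin{lemma}\label{lem:depth}
For $s\ge2$ and $\eta>0$ there is $C=C(s,\eta)$ with the following property. If $S,k,H\ge2$, all members of a quadratic system are realized simultaneously by a PowerNet of power $s$ with at most $(1+\eta)\log_sk+C$ hidden layers, at most $(kS)^C$ nodes, and weights bounded by $(SH)^C$.
\end{lemma}

This is a variant of the depth reduction in \cite{vsbr,av,tavenas}. Since we need the leading constant and the bound on the weights, a proof is given in the appendix.

\begin{proposition}\label{prop:realize}
Let $\ba$ be $B$-regular for $\Phi$, let $k\ge2$, and let
\begin{equation}\label{eq:P}
 P(\bx)=\sum_{j=0}^k\omega_jR_j(\bx-\ba),\qquad\omega_j\in\bbR .
\end{equation}
Then $P$ is represented on $\bbR^d$, with no error, by each of the following networks.
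\begin{itemize}
\item[(i)] A PowerNet of power $k$ with $L$ hidden layers and at most $4k^3N$ nodes.
\item[(ii)] If $\Phi$ is a $\sigma_s$ network, a PowerNet of power $s$ with $L$ hidden layers and at most $2(sk+1)N$ nodes.
\item[(iii)] For any $s\ge2$ and $\eta>0$, a PowerNet of power $s$ with at most $(1+\eta)\log_sk+C$ hidden layers, at most $(dNk)^C$ nodes, and weights bounded by $(1+\max_j|\omega_j|)(dN)^Ce^{CB(L+k)}$, where $C=C(s,\eta)$.
\end{itemize}
\end{proposition}

\begin{proof}
All components are taken at $\ba$ and evaluated at $\by=\bx-\ba$. We use the weights that $\Phi$ uses at $\ba$.

1) We build the network in (i) layer by layer. Suppose that the components $u_{\nu,0},\dots,u_{\nu,k}$ of the pre-activations in layer $l$ are affine functions of the outputs of the new layer $l-1$. For $l=1$ this is clear. Let $\pi_\nu$ be the Taylor polynomial of degree $k$ of $\phi_\nu$ at $u_\nu(\ba)$, and put $U_\nu(t)=\sum_{j\le k}u_{\nu,j}t^j$. For $j\le k$, the $j$-th component of $\phi_\nu(u_\nu)$ is the coefficient of $t^j$ in $\pi_\nu(U_\nu(t))$. By interpolation, it is a fixed linear combination of the values at $t=0,1,\dots,k^2$.

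The polynomials $(u+i)^k$, $0\le i\le k$, span all polynomials in $u$ of degree at most $k$. So each value is realized by $2(k+1)$ nodes in one layer, as in \cite[Lemma 1]{powernet}. The components of the next pre-activations, or of $R$, are affine functions of these nodes. Since $2(k+1)(k^2+1)\le4k^3$, this proves (i).

2) In a $\sigma_s$ network, $\phi_\nu(u)$ equals $u^s$ or $0$ near $u_\nu(\ba)$. It is enough to evaluate $U_\nu(t)^s$ at $sk+1$ points, with two nodes for each. This proves (ii).

3) Put $w_\nu=u_\nu-u_\nu(\ba)$. Take as members of a system the variables $y_1,\dots,y_d$ and the components $(w_\nu^r)_j$ of the powers of $w_\nu$, for $2\le r\le j\le k$. There are $S\le d+Nk^2$ members. Let $c_{\nu,r}$ be the Taylor coefficients of $\phi_\nu$ at $u_\nu(\ba)$. By (R2), (R3) and Cauchy's estimate, $|c_{\nu,r}|\le e^B(2e^B)^r\le e^{3Br}$ for $r\ge1$. For $1\le j\le k$,
\[
 \big(\phi_\nu(u_\nu)\big)_j=c_{\nu,1}w_{\nu,j}+\sum_{r=2}^jc_{\nu,r}(w_\nu^r)_j .
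\]
By induction on the layers, each $w_{\nu,j}$, and finally $R_j$, is a linear combination of members of degree $j$. Let $\beta_l$ be the largest $\ell^1$ norm of these coefficient vectors in layer $l$, where layer $L+1$ stands for $R$. Then $\beta_1\le e^B$ and $\beta_{l+1}\le e^B(e^{3B}\beta_l+ke^{3Bk})$. Hence all $\beta_l$ are at most $e^{\mathcal O(B(L+k))}$. The identities
\[
 (w_\nu^r)_j=\sum_{i=1}^{j-r+1}w_{\nu,i}\,(w_\nu^{r-1})_{j-i}
\]
now show that the members form a quadratic system of degree $k$ and height $e^{\mathcal O(B(L+k))}$. Apply Lemma~\ref{lem:depth}. The shift $\by=\bx-\ba$ is absorbed in the first affine map, and the combination \eqref{eq:P} in the last one. This proves (iii).
\end{proof}

\subsection{Error bounds of the converted networks}

The Taylor series of $f$ at $\ba$ need not converge on the cube. We sum it by the classical method of conformal mapping; see \cite{trefethen} for the conditioning of such continuations. Since the method works on one chord at a time, its constants do not depend on $d$.

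\begin{lemma}\label{lem:continue}
There is $q=q(\rho)\in(0,1)$ such that for each $k$ there are real numbers $\omega_0,\dots,\omega_k$ with $|\omega_j|\le2^j/(1-q)$ and
\[
 \Big|f(\bz)-\sum_{j=0}^k\omega_jf_j(\bz-\ba)\Big|\le\frac{q^k}{1-q}
\]
for all $d$, $f\in\cA_\rho^d$, $\ba\in I^d$ and $\bz\in\Omega_{\rho/2}^d$.
\end{lemma}

\begin{proof}
Let $T=\{t\in\bbC:\dist(t,[0,1])<\rho/5\}$. The set $\Omega_{\rho/2}^d$ is convex and $|\bz-\ba|_\infty\le5/2$. So $g(t)=f(\ba+t(\bz-\ba))$ is holomorphic and bounded by $1$ on $T$. Its Taylor coefficients at $0$ are $f_j(\bz-\ba)$.

Let $\psi$ map the unit disc conformally onto $T$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry $\psi$ has real coefficients, and $q=\psi^{-1}(1)$ lies in $(0,1)$. Write $\psi(\zeta)^j=\sum_{i\ge j}\psi_{ji}\zeta^i$. Since $|\psi|\le2$, we have $|\psi_{ji}|\le2^j$. The $i$-th Taylor coefficient of $g\circ\psi$ is $\sum_{j\le i}\psi_{ji}f_j(\bz-\ba)$, and its modulus is at most $1$. Truncating the series of $g\circ\psi$ after degree $k$ and evaluating at $\zeta=q$ gives the lemma, with $\omega_j=\sum_{i=j}^k\psi_{ji}q^i$.
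\end{proof}

We also use the following bound for a real homogeneous polynomial $H$ of degree $j$:
\begin{equation}\label{eq:complex}
 |H(\bz)|\le(2|\bz|_\infty)^j\sup_{I^d}|H|,\qquad\bz\in\bbC^d .
\end{equation}
It holds because $2^{-j}H(\bz)$ is the $j$-th Fourier coefficient of $\varphi\mapsto H(\operatorname{Re}(e^{\mathrm i\varphi}\bz))$.

\begin{theorem}\label{thm:inverse}
There are constants $c,C_0>0$, depending only on $\rho$, such that the following holds. Let $f\in\cA_\rho^d$, and let $\Phi$ be an ordinary or gated network that satisfies \eqref{eq:hyp}. Then for every integer $k$ with
\begin{equation}\label{eq:k}
 2\le k\le\frac{c\,\log(1/\veps)}{L\log\Lambda}
\end{equation}
there is a real polynomial $P$ of degree at most $\min\{k,D\}$ such that
\begin{equation}\label{eq:error}
 \sup_{\Omega_{\rho/2}^d}|f-P|\le C_0e^{-ck}.
\end{equation}
This polynomial is represented exactly by the PowerNets (i)--(iii) of Proposition~\ref{prop:realize}, with $\max_j|\omega_j|\le C_02^k$.
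\end{theorem}

\begin{proof}
Take $\ba$ from Proposition~\ref{prop:jet} and $\omega_j$ from Lemma~\ref{lem:continue}, and define $P$ by \eqref{eq:P}. Since $R_j=0$ for $j>D$, its degree is at most $\min\{k,D\}$. Put $X=10\rho^{-1}\Lambda^{C_1L}$. By \eqref{eq:jet} and \eqref{eq:complex}, for $\bz\in\Omega_{\rho/2}^d$,
\[
 |f(\bz)-P(\bz)|\le\frac{q^k}{1-q}+\sum_{j=0}^k|\omega_j|\,|(f_j-R_j)(\bz-\ba)|
 \le\frac{q^k+2\veps X^k}{1-q}.
\]
We have $\log(X/q)\le C_2L\log\Lambda$ with $C_2=C_2(\rho)$. Let $c=\min\{1/C_2,\log(1/q)\}$. Then \eqref{eq:k} implies $\veps X^k\le q^k$, and \eqref{eq:error} holds with $C_0=3/(1-q)$.
\end{proof}

\begin{remark}
The hypothesis involves only values of $R$ on a part of the cube. By Markov's inequality, an $L^p$ error bound supplies such a part. The conclusion holds on the whole cube and, by Cauchy's estimate, for all derivatives:
\[
 \sup_{I^d}|\partial^{\bm\alpha}(f-P)|\le\bm\alpha!\,(2/\rho)^{|\bm\alpha|}\,C_0e^{-ck}.
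\]
So the converted network can be used where smoothness is required, even if $\Phi$ is discontinuous.
\end{remark}

\section{Approximation of high-dimensional analytic functions}

We now let $d$ and $n$ range over $\bbN$. We write $\poly(d)$ and $\poly(d,n)$ for bounds of the form $(2d)^C$ and $(2dn)^C$, with $C$ independent of $d$ and $n$. Error $e^{-n}$ with $\poly(d,n)$ nodes is what we mean by spectral accuracy without the curse of dimensionality. For ordinary networks, the number of weights is then also $\poly(d,n)$.

\subsection{Spectral accuracy with networks of polynomial size}

\begin{definition}
A continuous function $\phi:\bbR\to\bbR$ is a \emph{standard activation} if there is $p\ge1$ with the following property. For every real $u\ne0$, the restriction of $\phi$ to $|t-u|<|u|/2$ extends holomorphically to $|z-u|<|u|/2$ with modulus at most $(2+|u|)^p$, and $|\phi'(u)|\le(2+|u|)^p$.

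Networks $\Phi_{d,n}$ are \emph{moderate} if they have $\poly(d,n)$ nodes, and if their weights, and their pre-activations on $I^d$, are bounded by $\exp(\poly(d,n))$.
\end{definition}

The discs in this definition lie in the sectors of half-angle $\pi/6$ about the two real half-lines. Thus ReLU, RePU, $\tanh$, the logistic function, $\arctan$, softplus, ELU, SiLU and GELU are standard.

\begin{lemma}\label{lem:perturb}
Let $\Phi$ be a network with a standard activation $\phi$. Suppose that its weights, and its pre-activations on $I^d$, are bounded by $e^T$, $T\ge1$. Let $E\subset I^d$ be a Borel set. Then the biases can be changed so that $R$ changes by at most $e^{-n}$ on $I^d$, and a Borel subset of $E$ of measure at least $\mu(E)/2$ consists of $B$-regular points, where
\[
 B\le n+C_\phi L\big(T+\log(2dN)\big).
\]
\end{lemma}

\begin{proof}
On $[-e^T-1,e^T+1]$ the function $\phi$ has Lipschitz constant at most $(3+e^T)^p$. Put $K=(d+N+1)e^T(3+e^T)^p$ and $\tau=e^{-n}(2K)^{-L}$. Add independent uniform random variables in $[-\tau,\tau]$ to the hidden biases. Let $\Delta_l$ be the largest change on $I^d$ of a pre-activation in layer $l$, or of $R$ if $l=L+1$. Then $\Delta_1\le\tau$, and $\Delta_{l+1}\le K\Delta_l+\tau$ as long as $\Delta_l\le1$. By induction, $\Delta_l\le\tau(2K)^{l-1}\le e^{-n}$.

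Fix $\bx$. Given the earlier layers, each pre-activation is uniform on an interval of length $2\tau$. Its modulus is less than $\tau/(2N)$ with probability at most $1/(2N)$. By Fubini's theorem, for some choice of the biases all pre-activations have modulus at least $\tau/(2N)$ on at least half of $E$. At these points (R1)--(R3) hold with $B=\log(2N/\tau)$.
\end{proof}

\begin{theorem}\label{thm:equiv}
Fix $\rho$, and let $f^{(d)}\in\cA_\rho^d$ for $d\in\bbN$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For some standard activation and some $0\le\theta<1$, there are moderate networks with at most $\poly(d)\,n^\theta$ hidden layers that approximate $f^{(d)}$ within $e^{-n}$ on a subset of $I^d$ of measure at least $\exp(-\poly(d))$.
\item[(b)] For every $s\ge2$ and $\eta>0$, there are moderate PowerNets of power $s$ with at most
\begin{equation}\label{eq:layers}
 (1+\eta)\log_sn+\mathcal O(1)
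\end{equation}
hidden layers that represent polynomials $P_{d,n}$ of degree $\mathcal O(n)$ with $|f^{(d)}-P_{d,n}|\le e^{-n}$ on $\Omega_{\rho/2}^d$.
\item[(c)] For every standard activation that is not piecewise linear, there are moderate networks with $\mathcal O(\log(2n))$ hidden layers that approximate $f^{(d)}$ within $e^{-n}$ on $I^d$.
\end{itemize}
All implied constants are independent of $d$ and $n$. In addition:
\begin{itemize}
\item[(1)] Statement (b) still follows if the networks in (a) are replaced by gated networks with arbitrary activations and $\poly(d,n)$ nodes, provided that the points of the subset are $\poly(d,n)$-regular.
\item[(2)] Suppose that (a) holds with $\theta<1/2$ for RePU networks of a fixed power, with $\poly(d,n)$ nodes but with no bound on weights or pre-activations. Then (b) holds with ``moderate'' replaced by ``having $\poly(d,n)$ nodes''.
\end{itemize}
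\end{theorem}

\begin{proof}
1) Assume (a), and let $d,n$ be given. Choose $k\ge2$, $k=\mathcal O(n)$, with $C_0e^{-ck}\le e^{-n}$. Take the network of (a) with accuracy $e^{-n'-1}$, where $n'$ is chosen below. By Lemma~\ref{lem:perturb}, after a change of biases it satisfies \eqref{eq:hyp} with $\veps=e^{-n'}$, $B\le\poly(d,n')$ and $\gamma\ge\exp(-\poly(d))$. Hence
\begin{equation}\label{eq:budget}
 L\log\Lambda\le\poly(d)\,(n')^\theta\log(2n').
\end{equation}
Since $\theta<1$, condition \eqref{eq:k} holds for $n'=(2dk)^C$ with a sufficiently large integer $C$. Theorem~\ref{thm:inverse}, with realization (iii), gives a PowerNet with the required error and degree. It has $L'\le(1+\eta)\log_sn+\mathcal O(1)$ hidden layers and $\poly(d,n)$ nodes, and the rows of its weight matrices have $\ell^1$ norm at most $e^T$ with $T=\poly(d,n)$. By induction, its pre-activations in layer $l$ are bounded on $I^d$ by $\exp(T(1+s+\dots+s^{l-1}))$. Since $s^{L'}=\mathcal O(n^{1+\eta})$, the PowerNets are moderate. This proves (b).

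2) The same argument proves (1), without Lemma~\ref{lem:perturb}. In the situation of (2), Lemma~\ref{lem:perturb} gives some finite $B$, and we use $\log D=\mathcal O(L)$ in \eqref{eq:Lambda}. Then \eqref{eq:budget} holds with $2\theta$ in place of $\theta$. The bounds on depth and size in Proposition~\ref{prop:realize} do not involve $B$, so (2) follows.

3) Assume (b), and let $\phi$ be as in (c). There is $a\ne0$ with $\phi''(a)\ne0$. For $|\delta u|\le|a|/4$,
\[
 \frac{\phi(a+\delta u)+\phi(a-\delta u)-2\phi(a)}{\delta^2\phi''(a)}=u^2+\mathcal O(\delta^2u^4).
\]
Take the PowerNet of (b) with $s=2$, $\eta=1$ and accuracy $e^{-n-1}$, and replace each pair of nodes by this difference quotient. As long as the pre-activations change by at most $1$, each layer adds an error of at most $\delta^2\exp(\poly(d,n))$ and amplifies earlier errors by at most $\exp(\poly(d,n))$. So $\delta=\exp(-\poly(d,n))$ keeps all changes below $e^{-n-1}$. The new networks are moderate, which proves (c). Finally, (c) for $\tanh$ implies (a).
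\end{proof}

\begin{remark}
The normalization $|f^{(d)}|\le1$ is not essential. If $|f^{(d)}|\le\exp(\poly(d))$ on $\Omega_\rho^d$, we rescale and obtain (b) with $n+\poly(d)$ in place of $n$ in the bounds on depth and degree. This covers, for example, all polynomials of degree $\poly(d)$ with coefficients bounded by $\exp(\poly(d))$.
\end{remark}

\subsection{Optimality of the number of layers}

The factor $1+\eta$ in \eqref{eq:layers} cannot be replaced by a number less than one, for any target that has a complex singularity.

\begin{theorem}\label{thm:lower}
Let $f\in\cA_\rho^d$, $s\ge2$ and $0<\eta<1$ be fixed. Suppose that for all large $n$ there is a $\sigma_s$ network with $n^{\mathcal O(1)}$ nodes, at most $(1-\eta)\log_sn$ hidden layers, and error at most $e^{-n}$ on $I^d$. Then $f$ extends to an entire function.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:perturb} and Theorem~\ref{thm:inverse}. Here $D\le n^{1-\eta}$ and $L\log\Lambda=\mathcal O(\log^2n)$. We obtain polynomials $P_n$ of degree at most $n^{1-\eta}$ with $|f-P_n|\le C_0\exp(-c'n/\log^2n)$ on $I^d$, for some $c'>0$. By Bernstein's inequality in each variable,
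\[
 \sup_{|\bz|_\infty\le r}|P_{n+1}-P_n|\le(2r+1)^{d(n+1)^{1-\eta}}\sup_{I^d}|P_{n+1}-P_n| .
\]
The right side is summable for every $r$. So $P_n$ converges locally uniformly on $\bbC^d$.
\end{proof}

Together with Theorem~\ref{thm:equiv}, this shows a gap for moderate $\sigma_s$ networks and non-entire targets. Either the necessary depth is $\log_sn$ to leading order, or no depth $\poly(d)\,n^\theta$ with $\theta<1$ is sufficient.

\subsection{Optimality of the error bound for gated networks}

We first show that a gated network can locate its input in a fine grid and look up a local polynomial.

\begin{lemma}\label{lem:table}
Let $K,L\ge2$ and $r\ge1$ be integers with $\rho K^{L-1}\ge2$. Every $f\in\cA_\rho^d$ is approximated on $I^d$ within $2(\rho K^{L-1})^{-r-1}$ by a gated network of degree $r$ with $L$ hidden layers and $N=dK(L-1)+\binom{d+r}{r}$ nodes. A set of measure at least $1/2$ consists of $B$-regular points for some finite $B$. If $r=1$, one can take $B=\mathcal O(L\log K+\log(d/\rho))$.
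\end{lemma}

\begin{proof}
Let $Q_0=I^d$. For $1\le l\le L-1$, suppose that the earlier signs determine a cube $Q_{l-1}$ containing $\bx$. For each $i$, layer $l$ has the node $\max\{0,x_i+2\}$, which passes on $x_i$. It also has the nodes $\max\{0,x_i-\xi\}$, where $\xi$ runs over the $K-1$ points that divide the $i$-th side of $Q_{l-1}$ equally. Their signs determine a subcube $Q_l$ containing $\bx$.

The centre $\ba$ of $Q_{L-1}$ satisfies $|\bx-\ba|_\infty\le K^{1-L}$. Cauchy's estimate for $t\mapsto f(\ba+t(\bx-\ba))$ shows that the Taylor polynomial of degree $r$ at $\ba$ has the stated error. Layer $L$ consists of the nodes $\max\{0,\bm\alpha\cdot\bx+r+1\}^r$, for multi-indices with $|\bm\alpha|\le r$. On $I^d$ they span all polynomials of degree at most $r$. Indeed, apply a linear functional that annihilates them to $(\bm\alpha\cdot\bx+r+1)^r$. The result is a polynomial in $\bm\alpha$ of degree at most $r$ that vanishes on a unisolvent set. All its coefficients vanish, so the functional annihilates every monomial. Hence the output weights can be chosen, depending on $Q_{L-1}$, to give the Taylor polynomial.

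The points whose coordinates are at distance at least $K^{1-L}/(2d)$ from the finest grid have measure $(1-\frac1{2d})^d\ge\frac12$. At these points all pre-activations have modulus at least $K^{1-L}/(2d)$. There are finitely many weights, and for $r=1$ the output weights are $\mathcal O(d/\rho)$. This gives the claims on $B$.
\end{proof}

Next, a counting argument shows that some analytic functions have no small RePU networks.

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_3$ with the following property. If $1\le j\le d\le M$ are integers and $\binom dj>C_3M^5$, then there is $f\in\cA_\rho^d$ such that every $\sigma_s$ network with $s\le M$ and at most $M$ nodes has error greater than $4^{-j}/10$ at some point of $I^d$.
\end{lemma}

\begin{proof}
Consider the real homogeneous multilinear polynomials of degree $j$, with the maximum norm on $I^d$. This space has dimension $m=\binom dj$, and the norm is attained at a vertex. By comparing volumes, its unit ball contains $2^m$ polynomials $H$ at mutual distance at least $1/2$. By \eqref{eq:complex}, each $4^{-j}H$ belongs to $\cA_\rho^d$.

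Suppose that none of these functions has the stated property. After rescaling, each $H$ is within $1/10$ of a network function $R$. Consider the signs of $R(\bx)-\xi$ at the $17\cdot2^d$ pairs with $\bx\in\{-1,1\}^d$ and $\xi\in\frac14\mathbb Z\cap[-2,2]$. Different $H$ give different sign patterns.

A fixed architecture with $W$ parameters and $U$ units, whose activations have two polynomial pieces of degree at most $s$, has VC dimension $\mathcal O(WU\log(2s))$ \cite{bhlm}. For each $s$, all our functions $R(\bx)-\xi$ belong to the complete acyclic architecture with $M$ hidden units, for which $W=\mathcal O(M^2)$. By Sauer's lemma,
\[
 2^m\le M\,(17\cdot2^d+1)^{\mathcal O(M^3\log(2M))}.
\]
This gives $m\le C_3M^5$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] For every $A\in\bbN$ there is $C=C(A,\rho)$ such that the following holds for all integers $r\ge1$, $d\ge Cr^2$ and $2\le L\le d$. There are $f\in\cA_\rho^d$ and a gated network with $L$ hidden layers and $N$ nodes that satisfies \eqref{eq:hyp} with
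\[
 \frac{\log(1/\veps)}{L\log\Lambda}\ge\frac r{40},
\]
while every $\sigma_s$ network with $s\le N^A$ and at most $N^A$ nodes has uniform error at least $e^{-Cr}$.
\item[(ii)] Assertion (1) of Theorem~\ref{thm:equiv} is false for $\theta=1$.
\end{itemize}
\end{theorem}

\begin{proof}
1) Apply Lemma~\ref{lem:table} with $K=d^r$. Then $N\le d^{4r}$ and $D=r$. If $d\ge\max\{8,4/\rho^2\}$, then $\rho K^{L-1}\ge2d^{rL/4}$, so the error is at most $e^{-n}$ with $n=\frac14r^2L\log d$. With $\gamma=1/2$ we get $\Lambda\le2dN(n+r)\le d^{10r}$, and hence $n/(L\log\Lambda)\ge r/40$. Choose $f$ by Lemma~\ref{lem:hard} with $M=d^{4Ar}$ and $j=50Ar$. This is possible for $d\ge\max\{j^2,C_3\}$, because then $\binom dj\ge d^{j/2}>C_3M^5$. This proves (i).

2) Lemma~\ref{lem:table} with $K=2$ and $r=1$ gives gated networks with $\mathcal O(n)$ hidden layers, $\mathcal O(dn)$ nodes and $B\le\poly(d,n)$, for every family $f^{(d)}$. For large $d$, choose $f^{(d)}$ by Lemma~\ref{lem:hard} with $j=\lfloor\sqrt d\rfloor$ and $M=\lfloor d^{j/11}\rfloor$. For $n=2j+3$, a PowerNet of power $2$ with error $e^{-n}$ needs more than $M$ nodes. So (b) fails.
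\end{proof}

Thus, for the class of networks covered by Theorem~\ref{thm:inverse}, the exponent $\log(1/\veps)/(L\log\Lambda)$ is optimal up to a constant factor, even if any fixed polynomial growth of the size is allowed.

\section{Summary}

We have proved an inverse theorem for the approximation of analytic functions by deep networks. A network whose depth is well below the number of correct digits contains a global polynomial approximation of its target, and a PowerNet of comparable size represents this polynomial exactly. Up to polynomial factors, other activation functions, lookup tables and depth beyond $\log_s\log(1/\veps)$ bring no advantage in this range. For each target, the search for a small network of spectral accuracy is therefore the search for a polynomial approximation that can be evaluated cheaply.

Some questions remain. We do not know whether the collapse holds for ordinary networks with $\theta\ge1$, or for RePU networks with unrestricted weights and $1/2\le\theta<1$. The exponents in our polynomial size bounds are large. Finally, the weights of the converted networks may be exponentially large, and it would be useful to know when a well-conditioned PowerNet exists.

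\section*{Appendix}

This appendix contains the proof of Lemma~\ref{lem:depth}. The first step follows \cite{vsbr,av}, and the second follows \cite{tavenas}.

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
1) Consider rooted ordered binary trees whose vertices carry indices in $\{1,\dots,S\}$, such that $e_p=e_a+e_b$ whenever a vertex $p$ has children $a,b$. The value of a tree is the product of the numbers $c_{pab}$ over its internal vertices and of the polynomials $g^a$ over its leaves. By \eqref{eq:system} and induction, $g^i$ is the sum of the values of all trees with root $i$ whose leaves have degree one.

For $e_j\le e_i$, let $[i:j]$ be the analogous sum over trees with root $i$ and one marked leaf. The marked leaf carries the index $j$, may have any degree, and contributes the factor $1$. Then $[i:j]$ is homogeneous of degree $e_i-e_j$. If this degree is zero, $[i:j]=\delta_{ij}$. If it is one, $[i:j]$ is a linear form with coefficients bounded by $2H$.

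Let $e_i\ge2$. Each tree for $g^i$ has exactly one vertex of degree greater than $e_i/2$ whose children have degree at most $e_i/2$. Cutting the tree there gives
\begin{equation}\label{eq:cut1}
 g^i=\sum_{\substack{e_p=e_a+e_b\le e_i\\ e_a,e_b\le e_i/2<e_p}}c_{pab}\,[i:p]\,g^ag^b .\tag{A.1}
\end{equation}
Let $e=e_i-e_j\ge2$. In each tree for $[i:j]$, exactly one edge $p\to a$ on the path to the marked leaf satisfies $e_p>e_j+e/2\ge e_a$. Hence
\begin{equation}\label{eq:cut2}
 [i:j]=\sum_{\substack{e_p=e_a+e_b\le e_i\\ e_j\le e_a\le e_j+e/2<e_p}}(c_{pab}+c_{pba})\,[i:p]\,[a:j]\,g^b .\tag{A.2}
\end{equation}
The first two polynomial factors have degree at most $e/2$, and $e_b\le e$. If $e_b\ge2$, we expand $g^b$ by \eqref{eq:cut1}.

Let $\mathcal F$ be the family of all $g^i$ and all $[i:j]$ of positive degree. It has at most $2S^2$ members. We have shown that a member of degree $e\ge2$ is a sum of at most $S^6$ terms. Each term is a number of modulus at most $2H^2$ times a product of at most five members, whose degrees are at most $e/2$ and add up to $e$.

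2) Fix an integer $t\ge2$ with $\log_st\ge6/\eta$. Start from a member of degree $e$. As long as some term has a factor of degree $e'>\max\{1,e/t\}$, expand this factor by step 1. Call a factor heavy if its degree exceeds $e/(8t)$. The largest new factor has degree at most $e'/2$, so the second largest has degree at least $e'/8$. Both are heavy. Thus every expansion increases the number of heavy factors in a term.

A term has fewer than $8t$ heavy factors, so it results from fewer than $8t$ expansions. The member is therefore a sum of at most $S^{48t}$ terms, with coefficients bounded by $(2H^2)^{8t}$. Each term is a product of at most $32t$ members of degree at most $\max\{1,e/t\}$.

3) We use the polarization identity (see \cite[Lemma 3]{powernet})
\[
 \xi_1\cdots\xi_s=\frac1{2^{s-1}s!}\sum_{\kappa_2,\dots,\kappa_s=\pm1}\kappa_2\cdots\kappa_s\,(\xi_1+\kappa_2\xi_2+\dots+\kappa_s\xi_s)^s .
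\]
It realizes a product of $s$ numbers in one hidden layer. After padding with ones, a product of at most $32t$ numbers takes $\lceil\log_s(32t)\rceil\le\log_st+6$ hidden layers, with size and weights bounded in terms of $s$ and $t$.

The members of degree one are linear in $\by$. For $r=1,\dots,\lceil\log_tk\rceil$, stage $r$ of the network computes all members of degree at most $t^r$ from those of degree at most $t^{r-1}$, by the sums of products in step 2. The summations are absorbed in the next affine map. The number of hidden layers is at most
\[
 (\log_tk+1)(\log_st+6)\le(1+\eta)\log_sk+\log_st+6 .
\]
Each stage contains at most $2S^{48t+2}$ products. The bounds on the nodes and the weights follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{cybenko} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.

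\bibitem{mhaskar} H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.}, 8:164--177, 1996.

\bibitem{yarotsky} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{ewang} W. E and Q. Wang. Exponential convergence of the deep neural network approximation for analytic functions. \emph{Sci. China Math.}, 61:1733--1740, 2018.

\bibitem{osz} J. A. A. Opschoor, Ch. Schwab and J. Zech. Exponential ReLU DNN expression of holomorphic maps in high dimension. \emph{Constr. Approx.}, 55:537--582, 2022.

\bibitem{lai} Y. Lai, D. Sun and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.

\bibitem{kratsios} A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.

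\bibitem{gribonval} R. Gribonval, G. Kutyniok, M. Nielsen and F. Voigtlaender. Approximation spaces of deep neural networks. \emph{Constr. Approx.}, 55:259--367, 2022.

\bibitem{lty1} B. Li, S. Tang and H. Yu. Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. arXiv:1903.05858, 2019.

\bibitem{powernet} B. Li, S. Tang and H. Yu. PowerNet: efficient representations of polynomials and smooth functions by deep neural networks with rectified power units. arXiv:1909.05136, 2019.

\bibitem{hmx} J. He, T. Mao and J. Xu. Expressivity and approximation properties of deep neural networks with ReLU$^k$ activation. arXiv:2312.16483, 2023.

\bibitem{dhm} R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{telgarsky} M. Telgarsky. Benefits of depth in neural networks. arXiv:1602.04485, 2016.

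\bibitem{safran} I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem{bcs} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{strassen} V. Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.}, 264:184--202, 1973.

\bibitem{vsbr} L. G. Valiant, S. Skyum, S. Berkowitz and C. Rackoff. Fast parallel computation of polynomials using few processors. \emph{SIAM J. Comput.}, 12:641--644, 1983.

\bibitem{av} M. Agrawal and V. Vinay. Arithmetic circuits: a chasm at depth four. In \emph{Proc. FOCS}, pages 67--75, 2008.

\bibitem{tavenas} S. Tavenas. Improved bounds for reduction to depth 4 and depth 3. arXiv:1304.5777, 2013.

\bibitem{rolnick} D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. arXiv:1705.05502, 2017.

\bibitem{yomdin} Y. Yomdin. Volume growth and entropy. \emph{Israel J. Math.}, 57:285--300, 1987.

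\bibitem{kp} P. Koiran and S. Perifel. Interpolation in Valiant's theory. \emph{Comput. Complexity}, 20:1--20, 2011.

\bibitem{bg} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.}, 7:345--356, 1973.

\bibitem{trefethen} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.}, 60:901--915, 2020.

\bibitem{bhlm} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63):1--17, 2019.

\end{thebibliography}

\end{document}
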